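# Optimal Trajectory Reconstruction at the Age of Keep-Fresh: Large Buffers at or Below Critical Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote tracking system with a finite buffer must discard samples, and each discarded sample makes the reconstructed trajectory less accurate. We ask how small this loss can be, and whether minimizing it costs freshness. We consider a Wiener process sampled at Poisson times and sent through an $M/M/1/B+1$ queue with service rate $\mu$ and load $\rho\le1$, under policies that do not look at the sample values. As $B\to\infty$, we determine the minimum excess reconstruction error up to a factor $1+o(1)$. At $\rho=1$ it is $\pi^2/(18\mu B^2\ln B)$, whereas Keep-Old and Keep-Fresh have excess error of order $1/B$. A causal policy, Keep-Spare, attains the minimum and has the same Age of Information as Keep-Fresh on every sample path. Knowing all future arrival times and transmission opportunities does not improve the leading term. We also find the asymptotic optimum under last-come-first-serve service with drops only at overflow. It is larger by a factor $1/(1-\rho^2)$ for fixed $\rho<1$, and by a factor of order $B/\ln\ln B$ at $\rho=1$. For fixed $\rho<1$, the Inter-arrival-Aware policy loses a further factor $\ln B$.

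## I. Introduction

A sensor that reports a changing state often serves two users. One acts on the latest value and needs it to be fresh, as measured by the Age of Information (AoI). The other rebuilds the whole trajectory afterwards and needs the delivered samples to be well spread in time. When the transmit buffer overflows, some sample has to go, and the choice affects both users.

Kang, Tripathi and Brinton [1] posed this problem for a Wiener process and an $M/M/1/B+1$ queue with Last-Come-First-Serve (LCFS) service. They computed the peak age and reconstruction error of two dropping rules, Keep-Old and Keep-Fresh. They also proposed the Inter-arrival-Aware (IaA) rule, which discards the sample closest to its predecessor, and studied it for general $B$ by simulation. How far these rules are from the best possible was not determined.

In this paper, we ask how much reconstruction error a finite buffer actually forces, and how much freshness must be given up to avoid the rest. We answer both questions for large buffers, when the sampling rate does not exceed the service rate.

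The answer rests on one observation. Removing a sample whose neighbors are at distances $a$ and $b$ adds $ab/3$ to the integrated error. When $ab$ is very small, typically both $a$ and $b$ are small, so the sample is the middle one of three that arrived between two deliveries. Such a sample is superseded before it can be sent, and it has no value for AoI. The transmitter can hold these samples in reserve and discard them when the buffer overflows.

### A. Related Works

Packet replacement for AoI was analyzed in [2]. The age optimality of serving the newest packet, among non-preemptive work-conserving policies, is due to Bedewy, Sun and Shroff [3], and Lemma II.1 below is a version of their argument. Real-time estimation of a Wiener process through a queue was treated in [4].

Historical accuracy was studied together with freshness in [5] and [1], the latter being the closest work to ours. İnan, Inovan and Telatar [6] found an optimal trade-off between age and distortion when packets carry independent importance values. In our problem, the importance of a packet depends on the arrival process and changes when a neighbor is dropped.

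Repeatedly deleting the least significant point is a classical method of curve simplification [7], and it has been used for trajectory compression with bounded memory [8]. Our dropping rule applies this idea to the Wiener reconstruction error. Dropping the least valuable packet is likewise standard in buffer management [9].

Future information can greatly improve admission control in heavy traffic [10], in contrast with what we find here. The constant $\pi^2/6$ also appears in the energy of the Brownian taut string, which Lifshits and Podchishchailov [11] obtained by a similar integration over thresholds. To our knowledge, the optimal error in the model of [1] at finite load has not been determined before.

### B. Contributions

All error results are asymptotic as $B\to\infty$ and concern policies that ignore the sample values.

- For $\rho\le1$, we prove a lower bound on the reconstruction error that allows arbitrary service order, early dropping and knowledge of the future (Theorem III.1).
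- We introduce the causal, parameter-free Keep-Spare policy. It attains this bound, including the constant, with exactly the age of Keep-Fresh (Theorem III.2).
- We determine the best error within the LCFS class of [1], for fixed $\rho<1$ and for $\rho=1$ (Theorem IV.1).
- We find the asymptotic error of the IaA policy for fixed $\rho<1$ (Theorem IV.2).

## II. System Model and Problem Formulation

### A. System Model

A standard Wiener process is sampled at the points $t_1<t_2<\cdots$ of a Poisson process of rate $\lambda$. The system starts empty and holds at most $K=B+1$ packets, of which one is in service. We realize the exponential service times by an independent Poisson process of *ticks* of rate $\mu$: at each tick, the packet in service, if any, is delivered. Let $\rho=\lambda/\mu\le1$. An *overflow* is an arrival that finds $K$ packets.

Every policy is independent of the Wiener process, and packets that are never delivered count as dropped. We use four classes of policies.

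- A *general policy* holds at most $K$ packets and delivers at most one of them at each tick. It may idle, preempt, drop at any time, and know all arrival and tick times in advance.
- An *overflow policy* is non-preemptive and never idles while a packet waits. At each overflow it drops a buffered packet or the new arrival, and it drops nothing otherwise.
- An *LCFS policy* is an overflow policy that always starts the newest buffered packet. This is the class considered in [1].
- A *fresh-first policy* is an overflow policy that never drops the new arrival, and starts the most recently generated packet whenever that packet is waiting and the server becomes free.

Keep-Old drops the new arrival, and Keep-Fresh drops the newest buffered packet. Both are LCFS policies, and Keep-Fresh is also fresh-first.

All overflow policies have the same queue-length process. They drop packets at rate $\lambda P_L(\rho)$, where
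$$P_L(r)=\frac{r^{K}}{1+r+\dots+r^{K}}. \tag{1}$$
We write $P_L$ for $P_L(\rho)$.

### B. Age of Information

The age $\Delta(t)$ is $t$ minus the largest generation time among the packets delivered by time $t$.

**Lemma II.1.** *All fresh-first policies have the same age process on every sample path. No overflow policy has a smaller age at any time.*

*Proof.* All overflow policies start and complete services at the same times. When a service that started at time $\tau$ ends, every delivered packet was generated by time $\tau$. A fresh-first policy has by then delivered the last such packet. ∎

### C. Reconstruction Error

Let $s_1<s_2<\cdots$ be the generation times of the packets that are eventually delivered, and let $s_0=0$. Linear interpolation across a gap of length $z$ has expected integrated squared error $z^2/6$ [1]. The long-term reconstruction error is therefore
$$\overline{RE}=\mathbb E\Big[\limsup_{T\to\infty}\frac1{6T}\sum_{s_k<T}(s_{k+1}-s_k)^2\Big].$$
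Delivering every packet would give $1/(3\lambda)$. Our objective is the *excess error*
$$\mathcal E=\overline{RE}-\frac1{3\lambda}.$$

Let $X_i=t_i-t_{i-1}$, with $t_0=0$, and let $v_i=X_iX_{i+1}$. The *cost* of dropping packet $i$ is the product of the distances from $t_i$ to the nearest earlier and later packets not yet dropped. It equals $v_i$ if neither of the packets $i\pm1$ has been dropped. A *rate* is a long-run amount per unit time.

**Lemma II.2.**

*(a) If a general policy almost surely drops packets with $v_i>x$ at rate at least $\ell(x)$, for each $x>0$, then $3\mathcal E\ge\int_0^\infty\ell(x)\,dx$.*

*(b) For an overflow policy that acts afresh in each busy period, $3\mathcal E$ is the rate at which cost is incurred. That is, $3\mathcal E=\int_0^\infty d(x)\,dx$, where $d(x)$ is the rate of drops that cost more than $x$.*

*(c) Let $\mu=1$ and $\rho\in[\rho_0,1]$, with $\rho_0>0$ fixed. Under a fresh-first policy, any family of drops of rate at most $\gamma\le1/2$ incurs cost at rate $O(\gamma\ln^2(1/\gamma))$.*

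The proof is in Appendix A. Part (b) applies to every specific policy in this paper.

## III. $M/M/1/B+1$ Systems with Arbitrary Service Order

### A. Lower Bound

We first explain the form of the answer informally, with $\mu=1$. A policy that wishes to save the packets with $v_i>x$ can do no better than to ignore all the others. For small $x$, ignoring them changes the loss rate as if the load were lowered to $\rho(1-x\ln(1/x))$. The relevant values of $x$ are near $1/(B\ln B)$, where $\ln(1/x)\sim\ln B$. Integrating over $x$ then suggests the quantity
$$\Phi_B=\frac1{3\mu\ln B}\int_0^\rho P_L(r)\,dr. \tag{2}$$

**Theorem III.1.** *Fix $\rho_0>0$. As $B\to\infty$, every general policy satisfies*
$$\mathcal E\ge(1-o(1))\,\Phi_B,$$
*uniformly over policies and over $\rho\in[\rho_0,1]$.*

The proof is in Appendix C.

### B. Keep-Spare Policy

To approach this bound causally, the transmitter must still have the cheap packets when an overflow occurs. It should therefore serve them last.

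A *batch* is the set of packets that arrive between two consecutive ticks. Nonempty batches are separated by deliveries, so the transmitter can observe them. A packet is *interior* if it is neither first nor last in its batch. The *candidate* of a batch with at least three packets is its interior packet with the smallest $v_i$. A waiting candidate $i$ is a *spare* as long as neither of the packets $i\pm1$ has been dropped.

Keep-Spare is the overflow policy with the following rules.

1. **Dropping.** At an overflow, drop the buffered packet of least cost and admit the new arrival.
2. **Service.** After a delivery, start the newest waiting packet that is not a spare. If only spares are waiting, start the one with the largest $v_i$.

The policy is causal and uses neither $\lambda$ nor $\mu$. At a delivery, the most recently generated packet is last in its batch, so it is not a spare. Keep-Spare is therefore fresh-first.

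**Theorem III.2.** *For every $B$, Keep-Spare has the same age process as Keep-Fresh. For fixed $\rho_0>0$, as $B\to\infty$,*
$$\mathcal E_{\text{Keep-Spare}}=(1+o(1))\,\Phi_B$$
*uniformly over $\rho\in[\rho_0,1]$.*

Evaluating (2) gives the optimal error explicitly.

**Corollary III.3.** *Let $\mathcal E^*$ be the infimum of $\mathcal E$ over general policies. For fixed $\rho$, as $B\to\infty$,*
$$\mathcal E^*\sim\mathcal E_{\text{Keep-Spare}}\sim\begin{cases}\dfrac{\rho P_L}{3\mu B\ln B},&\rho<1,\\[3mm]\dfrac{\pi^2}{18\mu B^2\ln B},&\rho=1.\end{cases}$$

Both results are proved in Appendix D. By Lemma II.1, one overflow policy thus minimizes the age exactly and the excess error asymptotically. The age statement is a comparison among overflow policies: discarding additional packets can lower the age further.

## IV. $M/M/1/B+1$ Systems with LCFS Service

### A. Optimal Dropping

Under LCFS service, most cheap packets are transmitted before an overflow gives a reason to drop them. The next theorem measures the resulting loss.

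**Theorem IV.1.** *Let $\mathcal E^*_{\rm LCFS}$ be the infimum of $\mathcal E$ over LCFS policies, including those that know the future. For fixed $\rho$, as $B\to\infty$,*
$$\mathcal E^*_{\rm LCFS}\sim\begin{cases}\dfrac{\rho P_L}{3\mu(1-\rho^2)B\ln B},&\rho<1,\\[3mm]\dfrac1{12\mu B\ln B\,\ln\ln B},&\rho=1.\end{cases}$$
*In both cases, causal fresh-first LCFS policies attain this asymptotic value.*

For $\rho<1$, it suffices to drop the buffered packet of least cost (Appendix E). For $\rho=1$, we use a threshold rule that drops the newest sufficiently cheap packet, since that packet would be the next cheap one to be served (Appendix F).

### B. Inter-arrival-Aware Dropping Policy

The IaA policy of [1] is an LCFS policy. At an overflow, it scores each buffered packet and the new arrival by the distance to the nearest earlier undropped packet. It adds a threshold $\epsilon$ to the score of the new arrival and drops the packet of least score.

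**Theorem IV.2.** *For fixed $\rho<1$ and any $\epsilon\ge0$, as $B\to\infty$,*
$$\mathcal E_{\rm IaA}\sim\frac{\rho P_L}{3\mu(1-\rho^2)B}.$$

The proof is in Appendix G. Comparing with Theorem IV.1, scoring by one gap instead of the product of two costs asymptotically a factor $\ln B$.

## V. Comparison of Policies

The table lists the normalized excess error $3\mu\mathcal E/P_L$. The first two rows are exact and follow by simplifying Lemmas IV.2 and IV.4 of [1]. The other entries are asymptotic as $B\to\infty$.

| Policy | Fixed $\rho<1$ | $\rho=1$ |
|---|---|---|
| Keep-Old | $1$ | $1$ |
| Keep-Fresh | $1-\frac{1+2\rho}{(1+\rho)^3}$ | $\frac58$ |
| IaA | $\frac{\rho}{(1-\rho^2)B}$ | at least the entry below |
| Best LCFS policy | $\frac{\rho}{(1-\rho^2)B\ln B}$ | $\frac1{4\ln B\,\ln\ln B}$ |
| Keep-Spare and the general optimum | $\frac{\rho}{B\ln B}$ | $\frac{\pi^2}{6B\ln B}$ |

Below critical load, most of the gain comes from the dropping rule. The service order contributes a constant factor, about $5.3$ at $\rho=0.9$. At critical load the service order matters most: every LCFS policy is worse than Keep-Spare by a factor of at least $(1-o(1))\,3B/(2\pi^2\ln\ln B)$.

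We report no simulations. The error terms in our estimates decay slowly, so the asymptotic entries should not be read as accurate predictions for small buffers.

## VI. Conclusion

We determined the smallest excess reconstruction error of a large finite buffer at or below critical load, for policies that ignore the sample values. It is attained without raising the age above that of Keep-Fresh, by holding nearly redundant samples in reserve for later overflows. We also quantified the losses caused by LCFS service and, below critical load, by the IaA rule. Our results do not cover $\rho>1$, non-exponential service, or policies that inspect the sample values.

## References

[1] S. Kang, V. Tripathi, and C. G. Brinton, "Timely trajectory reconstruction in finite buffer remote tracking systems," arXiv:2504.00849, 2025.

[2] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, 2016.

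[3] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[4] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[5] S. Kang *et al.*, "Balancing current and historical state information in remote tracking systems: A randomized update approach," *IEEE INFOCOM Workshops*, 2024.

[6] Y. İnan, R. Inovan, and E. Telatar, "Optimal policies for age and distortion in a discrete-time model," arXiv:2210.12086, 2022.

[7] M. Visvalingam and J. D. Whyatt, "Line generalisation by repeated elimination of points," *The Cartographic Journal*, 1993.

[8] J. Muckell *et al.*, "SQUISH: An online approach for GPS trajectory compression," *Proc. COM.Geo*, 2011.

[9] A. Kesselman, Z. Lotker, Y. Mansour, B. Patt-Shamir, B. Schieber, and M. Sviridenko, "Buffer overflow management in QoS switches," *SIAM J. Comput.*, 2004.

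[10] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, 2014.

[11] M. A. Lifshits and A. A. Podchishchailov, "Asymptotic distribution of the derivative of the taut string accompanying Wiener process," arXiv:2411.04690, 2024.

[12] R. Arratia, L. Goldstein, and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, 1989.

## Appendix A: Preliminaries and Proof of Lemma II.2

In all appendices we rescale time so that $\mu=1$, and we put
$$\alpha=\frac{\rho}{1+\rho},\qquad\beta=\frac1{1+\rho}.$$
Thus $\alpha+\beta=1$ and $\alpha=\rho\beta$. The estimates in Appendices A–D are uniform over $\rho\in[\rho_0,1]$. The letter $c$ denotes a positive constant that may change from line to line.

**Cheap packets.** Merge the arrivals and ticks into one sequence of events. The *types* of the events are independent, each being an arrival with probability $\alpha$. The *spacings* between events are independent exponentials of mean $\beta$, and are independent of the types. The types alone determine the successive queue lengths of an overflow policy.

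Given $x>0$, call packet $i$ *cheap* if $v_i\le x$. Conditionally on the types, an interior packet is cheap with probability $q=q(x)=\mathbb P(\xi\xi'\le x)$, where $\xi,\xi'$ are independent spacings. Since $\int_0^\infty e^{-s}(1-e^{-z/s})\,ds=z\ln(1/z)+O(z)$, we have
$$p=p(x):=\beta^2q(x)=x\ln(1/x)+O(x)\qquad(x\to0). \tag{3}$$
In particular, $x=o(q)$.

For $Y$ independent of $\xi$, we have $\mathbb P(\xi Y\le x)\le(x/\beta)\,\mathbb E[1/Y]$. A sum $Y$ of two spacings has $\mathbb E[1/Y]=1/\beta\le2$. One of the two gaps of a non-interior packet contains a tick and hence at least two spacings (we ignore packet 1). Also, the maximum of two spacings is at least half their sum. Conditionally on the types, it follows that
$$\begin{aligned}\mathbb P(\text{a given non-interior packet is cheap})&\le4x,\\ \mathbb P(\text{two given consecutive interior packets are cheap})&\le8x.\end{aligned} \tag{4}$$
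Packets that are not consecutive share no spacing.

We will often substitute $x=y/(K\ln K)$. By (3), as $K\to\infty$,
$$Kp\to y\ \text{ locally uniformly in }y>0,\qquad Kp\ge y/3\ \text{ for all }x\le K^{-1/2}. \tag{5}$$

**Proof of Lemma II.2.** Expanding the squares gives
$$\sum_{s_k<T}(s_{k+1}-s_k)^2\ge\sum_{t_i<T}X_i^2+2\sum_{t_i<T,\ i\text{ dropped}}v_i .$$
The first sum on the right is asymptotic to $2T/\lambda$. Writing $v_i=\int_0^\infty\mathbf 1\{v_i>x\}\,dx$ and applying Fatou's lemma proves (a).

Each drop increases the sum of squared gaps by exactly twice its cost. The first packet of every busy period is delivered, so (b) follows from the renewal-reward theorem.

For (c), a fresh-first policy never drops the last packet of a batch. The cost of dropping packet $i$ is therefore at most $UV$, where $U$ is the time back to the last packet of the preceding nonempty batch and $V$ is the time until the next tick. For a typical packet, $U$ is a sum of exponentials of rates $1$ and $\rho$, and $V$ is exponential of rate $1$. Hence drops that cost more than $x$ have rate $O(e^{-c\sqrt x})$. Integrating the minimum of this bound and $\gamma$ proves (c). ∎

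Since $\ln(1/P_L)=O(K)$, part (c) has the following consequence for fresh-first policies:
$$\text{drops of rate }O\big(P_Le^{-c\sqrt K}\big)\text{ incur cost at rate }o\Big(\frac{P_L}{K\ln K}\Big). \tag{6}$$

## Appendix B: A Queue with Thinned Batches

The batches are independent, and the size $A$ of a batch satisfies $\mathbb P(A\ge k)=\alpha^k$. Let $J$ be either the number of cheap interior packets in the batch or the indicator that there is at least one. Put $A'=A-J$, and note that $\mathbb P(A'=0)=\beta$. Define
$$f_k=\frac{\mathbb P(A'>k)}{\beta}\quad(k\ge1),\qquad u_0=1,\qquad u_n=\sum_{k=1}^nf_ku_{n-k}.$$
Let $(e_k)$ be either of the sequences $\mathbb E(A'-k)^+$ and $\mathbb E(A-k)^+$.

**Lemma B.1.** *As $x\to0$, there is $r=r(x)=\rho\,(1-(1+o(1))p)$ such that, uniformly in $n\ge1$,*
$$u_n=(1+O(p))\,\alpha r^n,\qquad\sum_{j=0}^{n-1}u_je_{n-j}=(1+O(p))\,\alpha r^n.$$

*Proof.* We have $\mathbb E[J\mid A]\le Aq$. In a batch of fixed size $a\ge3$, the expected number of pairs of cheap interior packets is at most $8ax+a^2q^2=o(q)$, by (4). Thus
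$$\mathbb P(J=1\mid A=a)=(a-2)q+o(q),\qquad\mathbb P(J\ge2\mid A=a)=o(q).$$

Write $f_k=\rho\alpha^k-\delta_k$, so that $\beta\delta_k=\mathbb P(A'\le k<A)$. Then $0\le\delta_k=O(k\alpha^kq)$ uniformly in $k$, and $\delta_k=(k-1)\alpha^{k+1}q+o(q)$ for each fixed $k$. For $r=\rho(1-wp)$ with $w$ fixed, dominated convergence gives
$$\sum_{k\ge1}f_kr^{-k}=\frac{\rho\alpha}{r-\alpha}-\alpha q\sum_{k\ge1}(k-1)\beta^k+o(q)=1+\frac{(w-1)p}{\alpha}+o(p).$$
Hence the equation $\sum_kf_kr^{-k}=1$ has a root $r$ of the stated form.

The probability distribution $\tilde f_k=f_kr^{-k}$ satisfies $\sum_kk\,|\tilde f_k-\alpha\beta^{k-1}|=O(p)$. Let $F(s)=\sum_{j\ge0}s^j\sum_{k>j}\tilde f_k$. The recursion for $u_n$ gives
$$\sum_{n\ge0}u_nr^{-n}s^n=\frac1{(1-s)F(s)}.$$
Measure power series by the sum of the absolute values of their coefficients, which is a submultiplicative norm. In this norm $F(s)=(1-\beta s)^{-1}+O(p)$, so a Neumann series gives $1/F(s)=1-\beta s+O(p)$. Summing the coefficients up to order $n\ge1$ yields $u_nr^{-n}=\alpha+O(p)$.

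Finally, $\mathbb E(A-k)^+=\rho\alpha^k$, and $\mathbb E(A'-k)^+$ differs from it by at most $\mathbb E[J;A>k]=O(k\alpha^kq)$. Therefore $\sum_k|e_k-f_k|r^{-k}=O(p)$, and $\sum_{j<n}u_je_{n-j}=u_n+O(p)r^n$. ∎

To integrate the resulting loss rates, define
$$g(y)=\frac{P_L(\rho e^{-y/K})}{P_L(\rho)},\qquad y\ge0.$$
By (1), $1/g(y)$ is the average of $e^{yj/K}$ over $j\in\{0,\dots,K\}$ with weights proportional to $\rho^{-j}$. The mean of $j$ under these weights is at least $K/2$. Hence $\ln g$ is 1-Lipschitz and, using Jensen's inequality,
$$e^{-y}\le g(y)\le e^{-y/2}.$$
Together with (5), this shows that for $x=y/(K\ln K)$ and large $K$,
$$\begin{aligned}P_L(r(x))&=(g(y)+o(1))P_L&&\text{locally uniformly in }y>0,\\ P_L(r(x))&\le e^{-y/8}P_L&&\text{for }x\le K^{-1/2}.\end{aligned} \tag{7}$$
Substituting $r=\rho e^{-y/K}$ in (2) gives
$$3\Phi_B=(1+o(1))\,\frac{\rho P_L}{K\ln K}\int_0^\infty g(y)\,dy. \tag{8}$$

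## Appendix C: Proof of Theorem III.1

For a set of packets, its *tail-drop queue* is the queue of capacity $K$ that receives only those packets, uses the given ticks, and rejects an arrival only when full.

**Step 1: Tail drop loses the fewest packets.** Let $a$ and $d$ count the packets that this queue has accepted and delivered. An arrival changes $a$ to $\min(a+1,d+K)$, and a tick changes $d$ to $\min(d+1,a)$.

For a general policy, consider the packets of the set that it eventually delivers. Their arrival and delivery counts obey the same updates as upper bounds, so by induction they never exceed $a$ and $d$. We may therefore take $\ell(x)$ in Lemma II.2(a) to be the loss rate of the tail-drop queue of the non-cheap packets.

The same monotonicity shows that deleting one packet from the input cannot increase the number accepted. It therefore reduces the number of losses by at most one.

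**Step 2: Deleting the cheap interior packets.** Let $J$ count the cheap interior packets, and consider the tail-drop queue of all other packets. Its length just after successive ticks obeys
$$V_{n+1}=(\min(V_n+A_n',K)-1)^+,$$
where $A'_n$ refers to the batch following tick $n$. Let $\nu$ be its stationary law. Equating the flows between $\{V<j\}$ and $\{V\ge j\}$ gives
$$\nu_j=\sum_{k=1}^jf_k\nu_{j-k},\qquad1\le j\le K-1. \tag{9}$$
Thus $\nu_j$ is proportional to $u_j$. By Lemma B.1 and $1/\alpha=1+1/\rho$, the loss rate is
$$\sum_{j=0}^{K-1}\nu_j\,\mathbb E(j+A'-K)^+=\frac{(1+O(p))\,\alpha r^K}{1+\alpha\sum_{j=1}^{K-1}r^j}=(1+O(p))\,\rho P_L(r).$$

**Step 3: Deleting the other cheap packets.** Every tail-drop queue is at most as long as the ordinary queue that receives all packets. It is therefore empty between the ordinary busy periods, and it loses packets only at ordinary overflows.

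Call a packet *early* if an ordinary overflow occurs at or after its arrival, within its busy period. Only the deletion of an early packet can change the number of losses. An arrival finds $j$ packets with probability $P_L\rho^{j-K}$. It is then early with probability at most $\rho^{K-j}$, the probability that the unrestricted walk of arrivals minus ticks ever climbs $K-j$ levels. Early packets thus have rate at most $\rho(K+1)P_L$.

Being early depends only on the types. By (4) and Steps 1 and 2,
$$\ell(x)\ge(1-O(p))\,\rho P_L(r(x))-4x\rho(K+1)P_L.$$
For $x=y/(K\ln K)$, (7) shows that the right side is $(g(y)-o(1))\rho P_L$, uniformly for $y\in[1/M,M]$. Integrate over this range, and then let $M\to\infty$ using $g(y)\le e^{-y/2}$. The theorem follows from (8). ∎

## Appendix D: Proof of Theorem III.2 and Corollary III.3

The age statement follows from Lemma II.1. By Theorem III.1, only an upper bound on the error is needed.

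Fix $x$, and let $J$ now be the indicator that the batch has a cheap candidate. Call a packet *light* if it is a waiting cheap candidate and neither of the packets adjacent to it in arrival order has been dropped. For the analysis, we apply this label from the packet's arrival, although the policy identifies the candidate only when the batch ends. Let $H$ be the number of packets in the system that are not light, including the one in service.

**Step 1: Pathwise properties.** We need three facts.

*(i) An arrival increases $H$ by at most one, and the arrival of a cheap candidate does not increase it.* Before any drop is made, an arriving cheap candidate is light, because the server is busy and its predecessor has not been dropped. It remains to check that a drop never increases $H$. The indices of distinct candidates differ by at least three. Hence dropping a light packet changes no other label, and dropping any other packet removes the label from at most one light packet.

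*(ii) At a tick with $H\ge2$, the value of $H$ falls by one.* Some waiting packet is not light. At a tick, the light packets are exactly the spares with $v_i\le x$, so the service rule selects a packet that is not light.

*(iii) A drop costs more than $x$ only if $H=K$ just before the arrival.* Otherwise the buffer contains a light packet, whose cost is $v_i\le x$.

Let $H_n$ and $Q_n$ be the value of $H$ and the total number of packets just after tick $n$. If $H\le1$ before this tick, then $H_n=\mathbf 1\{Q_n>0\}$. Define $V_0=0$ and
$$V_{n+1}=\max\big\{\min(V_n+A_n',K)-1,\ \mathbf 1\{Q_{n+1}>0\}\big\}.$$
By (i), (ii) and induction, $H_n\le V_n\le Q_n$. By (i) and (iii), the batch following tick $n$ causes at most $(V_n+A_n-K)^+$ drops that cost more than $x$.

**Step 2: The stationary law.** The pair $(V_n,Q_n)$ is a finite Markov chain that returns to $(0,0)$. Let $\nu$ be the stationary law of $V_n$. With $e_k=\mathbb E(A-k)^+$, Step 1 gives
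$$d(x)\le\sum_{j=0}^{K-1}\nu_je_{K-j}.$$

The flow equation (9) still holds for $j\ge2$. For $j=1$, the upward flow is at least $\beta f_1\nu_0$ and the downward flow is at most $\beta\nu_1$. Thus $\kappa:=\nu_1-f_1\nu_0\ge0$, and
$$\nu_j=\nu_0u_j+\kappa u_{j-1},\qquad1\le j\le K-1.$$
Put $z=\alpha(\nu_0r+\kappa)$. Lemma B.1 and $u_0\ge\alpha$ yield
$$d(x)\le(1+O(p))\,zr^{K-1},\qquad\nu_j\ge(1-O(p))\,zr^{j-1}\quad(1\le j\le K-1).$$

Moreover, $\sum_{j\ge1}\nu_j\le\mathbb P(Q_n>0)$. This is the probability that a tick finds at least two packets, which is at most $\rho^2$. Eliminating $z$, we obtain
$$d(x)\le\frac{(1+O(p))\,\rho^2r^{K-1}}{\sum_{j=0}^{K-2}r^j}\le\big(1+O(p+1/K)\big)\,\rho P_L(r). \tag{10}$$
The last step uses $\sum_{j=0}^Kr^j\le\frac{K+1}{K-1}\sum_{j=0}^{K-2}r^j$, which holds because $r\le1$.

**Step 3: Integration.** By (7), (8) and (10),
$$\int_0^{K^{-1/2}}d(x)\,dx\le(1+o(1))\,3\Phi_B.$$
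Also $d(K^{-1/2})=O(P_Le^{-\sqrt K})$, so (6) makes the rest of the integral negligible. Lemma II.2(b) now proves the theorem.

For fixed $\rho<1$, we have $g(y)\to e^{-y}$, whose integral is $1$. For $\rho=1$, we have $P_L=1/(K+1)$ and $g(y)\to y/(e^y-1)$, whose integral is $\pi^2/6$. The corollary follows from (8) by dominated convergence. ∎

## Appendix E: Proof of Theorem IV.1 for $\rho<1$

Call a packet *exposed* if an overflow occurs at its arrival or while it waits. Only exposed packets can be dropped. Under LCFS service, a packet that raises the queue length to $j\in\{2,\dots,K\}$ is exposed exactly when an overflow occurs before the length returns to $j-1$. Exposure therefore depends only on the types.

**Step 1: Busy periods with an overflow.** Let $\mathbb P^*$ be the law of a busy period conditioned to contain an overflow, and let $N$ be its number of overflows. After each overflow, another occurs in the same busy period with probability
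$$\theta=\rho\,\frac{1-\rho^K}{1-\rho^{K+1}},$$
so $\theta\le\rho$ and $\theta\to\rho$. Hence $N$ is geometric and independent of the history up to the first overflow, and
$$\mathbb E^*(N-k)^+=\theta^k\,\mathbb E^*N,\qquad k=0,1,\dots \tag{11}$$
These busy periods occur at rate $\rho P_L/\mathbb E^*N$.

At the first overflow, the buffer contains, for each $j=2,\dots,K$, the packet that last raised the length to $j$. Call it the *level-$j$ packet*. The event following it is necessarily an arrival.

Regard the first overflow as a step to $K+1$, and cut the path at its last upward step into each level. This leaves, for each $j=1,\dots,K$, a loop from $j$ to $j$ within $[j,K]$. The probability of a path factors over its loops, so the loops are independent under $\mathbb P^*$. The total weight of the loops at $j$ is $1/(1-\alpha w_j)$, where $w_j\ge1-\rho^{K-j}$ is the probability of reaching $j$ before $K+1$ from $j+1$. The loop at $j$ is thus empty with probability
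$$1-\alpha w_j\in[\beta,\ \beta+\rho^{K-j}].$$
A nonempty loop ends with a tick, so the level-$(j+1)$ packet is interior exactly when this loop is empty.

Call the interior level-$j$ packets with $j\le K-\sqrt K$ *deep*. Let $G$ be the event that

- the number $m$ of deep packets satisfies $|m-\beta K|\le K^{3/4}$, and
- the length stays above $K-\sqrt K$ between the first and last overflows.

This event depends only on the types. Hoeffding's inequality, together with the bound $\rho^{\sqrt K}$ on the probability of climbing $\sqrt K$ levels, gives $\mathbb P^*(G^c)=O(e^{-c\sqrt K})$.

On $G$, no deep packet starts service before the last overflow, because it has fewer than $K-\sqrt K-1$ older waiting packets. At each overflow after the first, at most $\sqrt K+1$ packets are newly exposed. The exposed packets therefore consist of the deep packets, at most $K$ non-interior level packets, and $O(N\sqrt K)$ others.

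**Step 2: A fixed threshold.** Let $x=y/(K\ln K)$ with $y$ fixed, and let $C$ be the number of cheap deep packets. We use the following form of [12, Theorem 1]. Suppose that each indicator $I_i$ is independent of the family of indicators outside a neighborhood of $i$. Then the total variation distance from $\sum_iI_i$ to the Poisson law of the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums $\mathbb EI_i\,\mathbb EI_j$ over ordered neighboring pairs, including $i=j$, and $b_2$ sums $\mathbb E[I_iI_j]$ over those with $i\ne j$.

Given types in $G$, we have $mq\to y/\beta$, $b_1=O(Kq^2)\to0$ and, by (4), $b_2=O(Kx)\to0$. Thus $C$ converges in law to a Poisson variable of mean $(1+\rho)y$.

With probability tending to one, two further properties hold. First, no exposed packet other than a deep one is cheap, since the expected number of such packets on $G$ is $O(Kx+\sqrt Kq)$. Second, the indices of the cheap deep packets differ by at least three, since the expected number of closer pairs is $O(Kx+Kq^2)$.

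By the first property, every LCFS policy drops at least $(N-C)^+$ packets with $v_i>x$. By the second, each drop removes or changes the cost of at most one cheap deep packet whose neighbors are still undropped. Least-cost dropping therefore makes at most $(N-C)^+$ drops that cost more than $x$.

All these counts are at most $N$, which has bounded second moment, so the exceptional events contribute $o(1)$ to their means. By (11) and the independence of $N$ and $C$, both bounds correspond to the rate
$$\rho P_L\big(\mathbb E^*\theta^C+o(1)\big)=\rho P_L\big(e^{-(1-\rho^2)y}+o(1)\big). \tag{12}$$
Lemma II.2(a) and Fatou's lemma give the lower bound in the theorem.

**Step 3: Integration for the upper bound.** Given types in $G$, select $\lfloor\beta K/4\rfloor$ deep packets whose indices differ by at least three. The number of cheap ones is binomial. The argument of Step 2 and (11) then bound the rate of drops that cost more than $x$, in busy periods satisfying $G$, by
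$$\rho P_L\big(1-(1-\rho)q\big)^{\lfloor\beta K/4\rfloor}\le\rho P_Le^{-cy},\qquad x\le K^{-1/2},$$
where we used (5). Dominated convergence therefore applies to (12) on this range.

Least-cost dropping under LCFS service is fresh-first. By Cauchy–Schwarz, the drops in busy periods violating $G$ have rate $O(P_Le^{-c\sqrt K})$. The same bound holds for the remaining drops that cost more than $K^{-1/2}$. Both families are negligible by (6), and Lemma II.2(b) completes the proof. ∎

## Appendix F: Proof of Theorem IV.1 for $\rho=1$

The queue length is now uniform on $\{0,\dots,K\}$, and drops occur at rate $1/(K+1)$. Put
$$x_*=\frac1{2\ln K\,\ln\ln K}.$$
By (3), $q(yx_*)\sim2y/\ln K$ for fixed $y>0$.

**Step 1: Lower bound.** A packet that raises the length to $j\ge2$ is exposed with probability $1/(K+2-j)$, so exposed packets have rate $O(\ln K/K)$.

For a packet that raises the length to $j\le K-1$ to be interior and exposed, its predecessor must find $j-2$ packets, the next two events must be arrivals, and the walk must then reach $K+1$ before $j-1$. Exposed interior packets therefore have rate
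$$\frac1{K+1}\sum_{j=2}^{K-1}\frac14\cdot\frac2{K+2-j}+O(1/K)\sim\frac{\ln K}{2K}.$$
Let $R(x)$ be the rate of exposed packets with $v_i\le x$. By (4),
$$R(yx_*)=\frac{y+o(1)}K. \tag{13}$$
Since $R$ is monotone, this is uniform for bounded $y$. Every LCFS policy drops packets with $v_i>x$ at rate at least $1/(K+1)-R(x)$. Lemma II.2(a) gives
$$3\mathcal E\ge(1-o(1))\frac{x_*}{K}\int_0^1(1-y)\,dy=(1-o(1))\frac{x_*}{2K},$$
which is the claimed bound.

**Step 2: A threshold policy.** Fix $\eta>0$ and let $x=(1+\eta)x_*$. *Mark* the first cheap interior packet of each batch, at the moment its successor arrives. At an overflow, drop the newest marked packet in the buffer. If there is none, drop the oldest buffered packet and call the drop *forced*. With LCFS service, this policy is causal and fresh-first.

For $B\ge2$, dropping a marked packet $i$ costs exactly $v_i$. Indeed, its neighbors are unmarked, so only a forced drop could remove them. At time $t_i$, packet $i-1$ is not the oldest in a full buffer. From time $t_{i+1}$ on, no drop is forced while packet $i$ waits. By (13), marked drops incur cost at rate at most
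$$\int_0^xv\,dR(v)=\big((1+\eta)^2+o(1)\big)\frac{x_*}{2K}. \tag{14}$$

**Step 3: Forced drops.** A *descent from $n$* starts at a tick that leaves $n$ packets and ends at the next tick that leaves $n-1$. It *fails* if it contains an overflow at which the buffer holds no marked packet generated during the descent.

Before a descent fails or ends, the packets that were waiting at its start are neither served nor dropped. Failure therefore depends only on $n$ and on the events in the descent. Moreover, a descent that does not fail leaves none of its own packets behind.

Let $h_n$ be the failure probability and let $S=\sum_{n=1}^{K-1}h_n$. Failure requires an overflow, so $h_n\le1/(K+2-n)$ and $\sum_nh_n^2<1$.

A forced drop makes the current descent fail. After a batch with an overflow, the busy period ends with independent descents from $K-1,\dots,1$. None of them fails with probability $\prod_n(1-h_n)\ge e^{-S-1}$. A busy period with an overflow thus contains on average at most $e^{S+1}$ batches with a forced drop. After the first forced drop in a batch, the expected number of further arrivals in that batch is one. Busy periods with an overflow have rate $(K+1)^{-2}$, so
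$$\text{the rate of forced drops is at most }2e^{S+1}K^{-2}. \tag{15}$$

**Step 4: Bounding $S$.** We use the fact that marked drops cannot outnumber overflows. Fix $a_0$, and let $3\le a\le a_0$, $2\le i\le a-1$ and $1\le n\le K-a$. Consider ticks that leave $n$ packets and are followed by a batch of size $a$ whose $i$-th packet is marked. By (4), they occur at rate
$$\frac{(1-o(1))\,2^{-a-1}q}{K+1}.$$

Unless dropped, the marked packet waits through the descents from $n+a-1,\dots,n+i$. At the first failure among these descents, it is the newest marked packet and is dropped. This has probability
$$1-\prod_{j=n+i}^{n+a-1}(1-h_j)\ge\sum_{j=n+i}^{n+a-1}(h_j-ah_j^2).$$
Summed over $n$, the right side is at least $(a-i)(S-2a_0)$. Summing over $i$ and $a$ and comparing with the total drop rate gives
$$(1-o(1))\,q\,(S-2a_0)\sum_{a=3}^{a_0}2^{-a-1}\binom{a-1}2\le1.$$

The last sum tends to $1/2$ as $a_0\to\infty$, and $q\sim2(1+\eta)/\ln K$. Taking $a_0$ large, we obtain $S\le(\ln K)/(1+\eta/2)$ for all large $K$. By (15), forced drops have rate $O(K^{-1-\eta/(2+\eta)})$. By Lemma II.2(c), they incur cost at rate $o(x_*/K)$. Combining this with (14) and letting $\eta$ tend to zero slowly with $K$ completes the proof. ∎

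## Appendix G: Proof of Theorem IV.2

We use the notation of Appendix E. Let $\Gamma$ be the total cost of the drops made by IaA in a busy period. By Lemma II.2(b),
$$3\mathcal E_{\rm IaA}=\rho P_L\,\frac{\mathbb E^*\Gamma}{\mathbb E^*N}. \tag{16}$$
We call $X_i$ and $X_{i+1}$ the left and right gaps of packet $i$.

**Step 1: Very unlikely events.** Let $L$ be the duration of the busy period together with the following idle period, so that $\Gamma\le L^2$. The variable $L$ is stochastically dominated by its counterpart in the stable $M/M/1$ queue, which has an exponential tail. A busy period contains an overflow with probability at least $(1-\rho)\rho^K$. Hence $\mathbb P^*(L>t)=O(\rho^{-K}e^{-ct})$ and $\mathbb E^*\Gamma^2=O(K^4)$. Events whose probability decays faster than every power of $K$ therefore contribute $o(1/K)$ to $\mathbb E^*\Gamma$.

Call a gap *short* if it is at most $\delta=K^{-1}\ln^3K$. Outside an event of the kind just described:

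- $G$ holds and $N\le\ln^2K$.
- At least $2N$ deep packets have short left gaps. Given types in $G$, their number is binomial with mean asymptotic to $\ln^3K$.
- Every exposed packet has right gap at most $\ln^2K$. For level packets this gap is a single spacing. From the first overflow on, the process is unconditioned and the busy period has $O(K)$ further arrivals in expectation, so a union bound applies.

Each drop removes or changes at most two of the short left gaps. Every drop therefore has left distance at most $\delta$ and right distance at most $N\ln^2K$. This gives $\Gamma\le K^{-1}\ln^9K$, so we may also discard events of probability $O(K^{-1/3})$.

**Step 2: The dropped packets.** The probability that some deep packet has two short gaps is $O(K\delta^2)$. The left gap of a non-interior level packet contains at least two spacings. On $G$, the probability that some exposed packet other than a deep one has a short left gap is therefore $O(K\delta^2+\sqrt K\delta)$. Discard both events.

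The exposed packets with short left gaps are now all deep, and no two are consecutive. Since $\epsilon\ge0$, IaA drops exactly the $N$ deep packets with the smallest left gaps $a_1<\dots<a_N$. If $b_1,\dots,b_N$ are their right gaps, then $\Gamma=Y$, where
$$Y=\sum_{k=1}^Na_kb_k.$$

**Step 3: The mean of $Y$.** Condition on types in $G\cap\{N\le\ln^2K\}$. The $a_k$ are the smallest of $m\sim\beta K$ independent exponentials of mean $\beta$, so
$$\mathbb Ea_k=\beta\sum_{l=0}^{k-1}\frac1{m-l}\sim\frac kK.$$
Their positions are uniformly distributed and independent of their values. Two of the positions are consecutive with probability $O(N^2/K)$.

Given these values and positions, each $b_k$ is either one of the $a_l$, which requires consecutive positions, or an exponential of mean $\beta$ shifted by $0$ or $a_N$. Consequently
$$\mathbb E[Y\mid\text{types}]=(1+o(1))\frac{\beta N(N+1)}{2K},\qquad\mathbb E[Y^2\mid\text{types}]=O(N^4/K^2).$$
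The second bound shows that the discarded events also contribute $o(1/K)$ to the mean of $Y$.

Finally, $\mathbb E^*[N(N+1)/2]=\mathbb E^*N/(1-\theta)$. Substituting in (16) gives
$$3\mathcal E_{\rm IaA}\sim\frac{\rho P_L\,\beta}{(1-\rho)K}=\frac{\rho P_L}{(1-\rho^2)K}.\qquad∎$$
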